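# Four Balls per Bin: The Asymptotic Threshold for Writing the Singleton Count as a Sum of Independent Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ balls are dropped uniformly into $B$ bins, the number of bins holding one ball (singletons) models the progress of a backoff algorithm in one window. Zhou, Calvert, and Young proved a negative-correlation inequality for singletons in order to apply Chernoff bounds. We determine how far their conclusion can be strengthened. If $N\ge 4B+9$, then the number of singletons is distributed exactly as a sum of independent indicators, and the singleton indicators are strongly Rayleigh. The constant $4$ is optimal: for every $\epsilon>0$ and all sufficiently large $B$, both statements fail whenever $2\le N\le(4-\epsilon)B$. For bins holding exactly $r$ balls, with $r$ fixed and $N\ge rB$, the asymptotic threshold for $N/B$ is $(\sqrt r+1)^2$.

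## 1 Introduction

In windowed backoff, each waiting packet picks a random slot of the current window and gets through if no other packet picks that slot [2]. The number of successes is therefore the number of singletons in a balls-in-bins experiment. The bins are dependent, so tools for independent random variables do not apply directly.

**Formal Model.** Fix integers $r\ge1$, $B\ge2$ and $N\ge1$. Each of $N$ balls chooses one of $B$ bins, uniformly and independently. Let $I_j$ indicate that bin $j$ receives exactly $r$ balls, and put
$$S=I_1+\dots+I_B,\qquad G(t)=E[t^S].$$
We call $N/B$ the ***load***. The case $r=1$ counts ***singletons***.

**Background.** For $r=1$ and $|N-B|\ge\sqrt N$, Zhou, Calvert, and Young [1] show that
$$Pr[I_j=1\text{ for all }j\in J]\le\prod_{j\in J}Pr[I_j=1]$$
for every set $J$ of bins. Their purpose is to handle $S$ as though it were a sum of independent indicators.

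For the number of *empty* bins, much more is known. Vatutin and Mikhailov [3] proved that it has the distribution of such a sum for all $N$ and $B$. This cannot always hold for singletons, since two balls in two bins give zero or two singletons but never one.

**Our Goal.** We ask at which loads $S$ is distributed as a sum of independent indicators. This is the strongest outcome that the approach of [1] could have, because every theorem about the distribution of such sums then applies to $S$ unchanged.

### 1.1 Our Results

We study the following property.

**Property R.** *$S$ has the distribution of a sum of finitely many independent indicator random variables, whose means may differ.*

Property R holds exactly when $G$ has only real zeros. It is also equivalent to $(I_1,\dots,I_B)$ being ***strongly Rayleigh*** [5], which means that $E[\prod_j z_j^{I_j}]\ne0$ whenever all $z_j$ have positive imaginary part. These equivalences are standard, and we recall them in the appendix.

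**Theorem 1.** *If $N\ge(\sqrt r+1)^2B+6\sqrt r+3$, then $G$ has degree $B-1$ and has $B-1$ distinct real zeros. Hence Property R holds. For singletons, the condition is $N\ge4B+9$.*

The coefficient of $B$ cannot be lowered.

**Theorem 2.** *For every $r\ge1$ and $0<\epsilon<1$, there is a $B_0$ such that Property R fails whenever*
$$B\ge B_0\qquad\text{and}\qquad\bigl|\sqrt{N/B}-\sqrt r\bigr|\le1-\epsilon .$$
*For $r=1$, it also fails whenever $2\le N\le B$.*

Thus the inequality of [1] already holds at loads $1+o(1)$, while an exact representation by independent indicators requires load $4-o(1)$ (for $N\ge2$).

**Corollary 1.** *Under the hypothesis of Theorem 1, the indicators $I_1,\dots,I_B$ are strongly Rayleigh and negatively associated. With $\mu=E[S]$ and $\sigma^2=\operatorname{Var}S$, for all $a>0$,*
$$Pr[S\le\mu-a]\le e^{-a^2/(2\mu)},\qquad \max\bigl\{Pr[S\le\mu-a],\,Pr[S\ge\mu+a]\bigr\}\le\exp\Bigl(-\frac{a^2}{2\sigma^2+2a/3}\Bigr).$$

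In backoff terms, these conclusions apply to any window of $w\ge2$ slots that is entered by at least $4w+9$ packets.

### 1.2 Related Work

**Dependence in Balls-in-Bins.** The closest results are [1] and [3]. We know of no earlier threshold for Property R for bins with exactly $r\ge1$ balls. Dubhashi and Ranjan [6] prove that bin occupancies are negatively associated. This passes to monotone functions of the occupancies, but $I_j$ is not monotone.

The comparison of moment generating functions in the appendix of [1] is made coefficient by coefficient. It therefore needs a nonnegative exponent and covers the upper tail. Corollary 1 covers both tails, in a narrower range of loads.

**Concentration and Normal Approximation.** Tail bounds for exact occupancy counts are available at all loads from size-biased couplings [7, 8] and from the inequalities of [9]. They use a mean or another proxy where Corollary 1 has the true variance. Janson [4] obtains the true variance for empty bins from [3], and shows that such bounds can fail for general negatively related indicators. Normal approximations for $S$ appear in [10, 11].

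**Techniques.** We write $G$ as a Nørlund–Rice integral [12] and count real zeros by following a phase along a curve. Such phase counting is a known method; see, for example, Forgács and Tran [13]. Our main task is to control the sign of the integral for every $B$, up to the critical load. The telescoping step in Lemma 4 adapts Makai's proof of Mathieu's inequality [14]. Lemma 7 uses the known link between the exponential growth of real-rooted polynomials and their limiting zero distribution [15].

## 2 Analysis for Property R

### 2.1 Preliminaries

Put $d=N-rB$ and
$$\gamma(z)=\frac{z^{rz+d}}{\Gamma(rz+d+1)}.$$
Let $a_k=Pr[I_1=\dots=I_k=1]$. Expanding $\prod_j(1+wI_j)$ and counting placements gives
$$G(1+w)=\sum_{k=0}^B\binom Bk a_kw^k,\qquad a_k=\frac{N!}{B^N\,r!^k}\,\gamma(B-k)\quad(k<B,\ rk\le N).\tag{1}$$
If $d\neq0$, then $a_B=0$. We use two classical facts.

**Fact 1** (Descartes' rule for Laplace transforms [16, Part V, Chapter 1]). *Let $f$ be a bounded, piecewise continuous, real function on $(0,\infty)$ that is not zero almost everywhere. If $f$ changes sign at most $v$ times, then $\int_0^\infty e^{-ts}f(s)\,ds$ has at most $v$ zeros in $t>0$, counted with multiplicity.*

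**Fact 2** (Large powers [17, Theorem VIII.8]). *Let $Z$ be entire with positive Taylor coefficients. If $B\to\infty$ and $N/B\to\lambda\in(0,\infty)$, then*
$$B^{-1}\log\,[x^N]Z(x)^B\to\log Z(x_0)-\lambda\log x_0,$$
*where $x_0$ is the unique positive solution of $xZ'(x)/Z(x)=\lambda$.*

### 2.2 A Contour Integral

From here through Section 4, we assume the hypothesis of Theorem 1. With $\kappa=2\sqrt r+1$, it reads $d\ge\kappa(B+3)$. Define
$$d_0=d-2\kappa,\qquad R=\frac{d_0}{\sqrt r},\qquad A=\frac{d_0}r,\qquad M=\frac{d_0}\kappa ,$$
so that $B+1\le M<R$.

We write $z=x+iy$. Let $D$ be the closed upper half-disc with diameter $[0,R]$, and let $T$ be its semicircle with the point $0$ removed. On $D\setminus\{0,1,\dots,B\}$, define
$$L(z)=(rz+d)\log z-\log\Gamma(rz+d+1)-\sum_{j=0}^B\log(z-j).$$
Here $\arg(z-j)\in[0,\pi]$, and $\log\Gamma$ is real on the positive axis. On the real axis, $\operatorname{Im}L$ is a multiple of $\pi$. It equals $-B\pi$ on $(0,1)$ and $0$ on $(B,R]$.

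**Lemma 1.** *Let $\tau$ be real, and let $J=\int e^{L(z)-\tau z}dz$ along a rectifiable path in $D$ from $0$ to $R$ that meets the real axis only at its ends. Then $G(1-r!e^\tau)$ is a positive multiple of $-\operatorname{Im}J$.*

*Proof.* The integrand is $\gamma(z)e^{-\tau z}/\prod_{j=0}^B(z-j)$. It is meromorphic for $x>0$, real on the real axis, and $O(|z|^{d-1})$ near $0$. Its residue at $m\in\{1,\dots,B\}$ is
$$\frac{(-1)^{B-m}\gamma(m)e^{-\tau m}}{m!\,(B-m)!}.$$
By (1), $G(1-r!e^\tau)$ is $N!\,B!\,B^{-N}e^{\tau B}$ times the sum of these residues. The path, followed by its mirror image in reverse, surrounds the poles clockwise. Hence the residues sum to $-(J-\bar J)/(2\pi i)=-\operatorname{Im}J/\pi$. ∎

To write the derivatives of $L$ compactly, define
$$\Lambda[f(a)]=r\int_0^\infty f(a)\,da-\sum_{k>d}f(k/r)$$
for smooth $f$ with $f$ and $f'$ integrable. Integration by parts gives $\Lambda[f]=r\int_0^{d/r}f-\int_{d/r}^\infty\{ra\}f'(a)\,da$, where $\{\cdot\}$ is the fractional part. Thus, for real $f$,
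$$\Lambda[f]\ge r\int_0^{d/r}f-\int_{d/r}^\infty\max(f',0).\tag{2}$$
Comparing $f(k/r)$ with the integral over $[k/r,(k+1)/r]$ gives
$$\Lambda[f]\le r\int_0^{(d+1)/r}f\qquad\text{if $f$ is nonincreasing.}\tag{3}$$

Let $\psi=\Gamma'/\Gamma$. Then
$$L'(z)=r\log z+r+\frac dz-r\psi(rz+d+1)-\sum_{j=0}^B\frac1{z-j}.$$
The partial-fraction series for $\psi$ and the identity $\arg z=y\int_0^\infty|z+a|^{-2}da$ give
$$\operatorname{Im}L'(z)=-yQ(z),\qquad Q(z):=\frac d{|z|^2}-\sum_{j=0}^B\frac1{|z-j|^2}-\Lambda\Bigl[\frac1{|z+a|^2}\Bigr],\tag{4}$$
$$-L''(z)=\frac d{z^2}-\sum_{j=0}^B\frac1{(z-j)^2}-\Lambda\Bigl[\frac1{(z+a)^2}\Bigr].\tag{5}$$
In particular, $L''=-Q$ on the real axis.

## 3 Bounding the Integrand

**Intuition for Our Approach.** By (4), the non-real saddle points of $L(z)-\tau z$, for real $\tau$, are the zeros of $Q$. We show that they lie on a single graph that stays away from $T$. Along this graph, the phase at the saddle changes by $B\pi$, which will produce $B-1$ sign changes of $G$.

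Our path of integration will cross a saddle at constant phase, reach $T$, and follow $T$ down to $R$. The three lemmas of this section let us show that the last piece is too small to alter the sign.

For $a<R$, put $q(a)=1-a/R$ and $b(a)=a/q(a)$, so that $b'=q^{-2}$. Let $\alpha=-b(-A)$ and $\beta=b(M)$. Direct calculation gives
$$q(-A)=\frac{\sqrt r+1}{\sqrt r},\qquad q(M)=\frac{\sqrt r+1}\kappa,\qquad\beta=\sqrt r\,\alpha,\qquad r\alpha+\beta=d_0.\tag{6}$$
The last two identities are the reason for the choice $\kappa=2\sqrt r+1$.

### 3.1 Locating the Zeros of $Q$

Define the crescent
$$C=\bigl\{z\in D\setminus\{0\}:\ (x-R/2)^2+y^2+Ry/\sqrt3\ge R^2/4\bigr\}.$$
It contains $T$.

**Lemma 2.** *Let $z\in C$ and $g(a)=|z|^2/|z-a|^2$. Then*
$$\sum_{j=0}^Bg(j)+r\int_0^{(d+1)/r}g(-a)\,da<d.\tag{7}$$
*Consequently $Q>0$ on $C$.*

*Proof.* Let $\omega=1/\bar z-1/R$. The condition $z\in C$ says that either $\omega=0$ or $\vartheta:=\arg\omega\in[\pi/3,\pi/2]$. Also $g(a)=q(a)^{-2}|1-b(a)\omega|^{-2}$. We first show that
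$$r\int_0^Ag(-a)\,da+\int_0^Mg(a)\,da=r\int_0^\alpha\frac{dv}{|1+v\omega|^2}+\int_0^\beta\frac{dv}{|1-v\omega|^2}\le d_0.\tag{8}$$
The equality is the substitution $v=|b|$. For $\omega=0$, the inequality follows from (6). Otherwise, the middle expression equals $d_0-\operatorname{Im}f(\omega)/\operatorname{Im}\omega$, where
$$f(\omega)=d_0\omega-r\log(1+\alpha\omega)+\log(1-\beta\omega).$$
By (6),
$$\omega f'(\omega)=-\frac{\beta^2(\alpha+\beta)\,\omega^3}{(1+\alpha\omega)(1-\beta\omega)}.$$
Let $\vartheta_1=\arg(1+\alpha\omega)$ and $\vartheta_2=-\arg(1-\beta\omega)$. Since $\operatorname{Re}\omega\ge0$ and $\alpha\le\beta$,
$$0\le\vartheta_1\le\arctan(\alpha\operatorname{Im}\omega)\le\arctan(\beta\operatorname{Im}\omega)\le\vartheta_2\le\pi-\vartheta .$$
So the argument $\pi+3\vartheta-\vartheta_1+\vartheta_2$ of $\omega f'(\omega)$ lies in $[2\pi,3\pi]$. Hence $\operatorname{Im}f$ is nondecreasing along the ray from $0$ through $\omega$. Since $f(0)=0$, (8) follows.

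Next, $g$ is unimodal on $[0,B]$, and $|1-v\omega|\ge\sin(\pi/3)$ for real $v$. Therefore
$$\sum_{j=0}^Bg(j)\le\int_0^Bg+\max_{[0,B]}g\le\int_0^Mg+\frac4{3q(M)^2}.$$
The function $g(-a)$ decreases for $a\ge0$, and $|1+\alpha\omega|\ge1$, so
$$r\int_A^{(d+1)/r}g(-a)\,da\le\frac{2\kappa+1}{q(-A)^2}.$$
By (6), (8) and $(\sqrt r+1)^2=r+\kappa$, the left side of (7) is at most
$$d_0+\frac{\frac43\kappa^2+(2\kappa+1)r}{r+\kappa}=d-\frac{\frac23\kappa^2-r}{r+\kappa}<d.$$
Finally, (3), (4) and (7) give $|z|^2Q(z)>0$. ∎

**Lemma 3.** *There is a continuous function $h:(0,R]\to[0,\infty)$ such that, for $x+iy\in D$ with $y>0$, the sign of $Q(x+iy)$ is the sign of $y-h(x)$. Where $h(x)>0$, the point $x+ih(x)$ is interior to $D$, and $\partial_yQ>0$ there. Moreover, $h$ vanishes near $0$ and at $R$, and it is positive at $1,\dots,B$.*

*Proof.* Fix $0<x<R$. For $s>0$, let
$$n(s)=d\,\mathbf 1_{s>x}-\#\{0\le j\le B:|x-j|<s\}-r\max(s-x,0)+\#\{k>d:k<r(s-x)\}.$$
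This function is bounded. It is nonpositive on $(0,x)$, nonincreasing on $(x,x+d/r)$, and at most $-1$ beyond $x+d/r$. So it changes sign at most twice.

Put $Y=y^2$, and apply $(u^2+Y)^{-1}=\int_{u^2}^\infty(v+Y)^{-2}dv$ to every term of (4). This gives
$$Q(x+iy)=\int_0^\infty\frac{n(\sqrt v)}{(v+Y)^2}\,dv=\int_0^\infty e^{-tY}\Bigl(t\int_0^\infty e^{-tv}n(\sqrt v)\,dv\Bigr)dt.$$
By two applications of Fact 1, $Q$ has at most two zeros in $Y>0$, counted with multiplicity.

The first integral is negative for large $Y$, while $Q>0$ on $T$. Thus one zero lies above $T$. At most one zero lies below $T$, and it is simple. Let $h(x)$ be its height, or $0$ if there is none, and set $h(R)=0$. This proves the statements about the sign of $Q$ and about $\partial_yQ$.

Strict signs of $Q$ persist under small changes of $x$, so $h$ is continuous on $(0,R)$. It is continuous at $R$ because its graph lies in $D$. We have $Q\to-\infty$ at $1,\dots,B$, so $h$ is positive there. Near $0$, the bound $|z+a|^2\ge|z|^2+a^2$ gives
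$$Q(z)\ge\frac{d-1}{|z|^2}-\frac{r\pi}{2|z|}-O(1)>0,$$
so $h$ vanishes near $0$. ∎

### 3.2 Monotonicity on the Semicircle

Parametrize $T$ by $1/z=1/R-i\eta$ with $\eta\ge0$. Then $\eta=0$ is the point $R$, and the right half of $T$ is $0\le\eta\le1/R$.

**Lemma 4.** *As functions of $\eta$, $-\operatorname{Re}L'$ is nondecreasing on all of $T$, and $-\operatorname{Im}L'$ is nondecreasing on the right half of $T$.*

*Proof.* Let $K(a)=z^2/(z-a)^2=q(a)^{-2}(1+ib(a)\eta)^{-2}$. Since $dz/d\eta=iz^2$, equation (5) gives
$$\frac{\partial(-L')}{\partial\eta}=i\Bigl(d-\sum_{j=0}^BK(j)-\Lambda[K(-a)]\Bigr).\tag{9}$$

*Imaginary part.* Let $\eta\le1/R$. We have
$$\operatorname{Re}K=\frac{1-b^2\eta^2}{q^2(1+b^2\eta^2)^2}\le|K|=g.$$
For $a\ge0$, both $q(-a)$ and $|b(-a)|$ increase with $a$, and $|b(-a)|\eta<1$. So $\operatorname{Re}K(-a)$ is decreasing. By (3) and (7), the imaginary part of (9) is positive.

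*Real part.* The real part of (9) is $2\eta\bigl(\Lambda[\varphi(-a)]-\sum_{j=1}^B\varphi(j)\bigr)$, where
$$\varphi=\frac{|b|}{q^2(1+b^2\eta^2)^2}.$$
Let $\chi(v)=v/(1+v\eta^2)$, which is increasing for $v\ge0$. It suffices to prove
$$\sum_{j=1}^B\varphi(j)\le\tfrac12\chi(\beta^2)\le\Lambda[\varphi(-a)].\tag{10}$$

For the first inequality, fix $j$ and let $\ell(a)=q(a)+b(j)\eta^2a$. This is an affine function, positive on $[0,B+1]$, with $\ell(0)=1$. Moreover, $\chi(b(j)b(a))=b(j)a/\ell(a)$. Hence
$$\frac{\chi(b(j)b(j+1))-\chi(b(j-1)b(j))}2=\frac{b(j)}{\ell(j-1)\ell(j+1)}\ge\frac{b(j)}{\ell(j)^2}=\varphi(j).$$
The left sides telescope to $\frac12\chi(b(B)b(B+1))$. This is at most $\frac12\chi(\beta^2)$ because $B+1\le M$.

For the second inequality, write $\varphi(-a)=\varphi_1(a)\varphi_2(a)$, where
$$\varphi_1(a)=\frac a{(1+a/R)^3},\qquad\varphi_2(a)=\frac1{(1+b(-a)^2\eta^2)^2}.$$
The factor $\varphi_2$ is positive and nonincreasing. The factor $\varphi_1$ increases to $4R/27$ at $a=R/2$ and then decreases.

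If $d/r\ge R/2$, the term subtracted in (2) is zero. Otherwise, it is at most $\frac4{27}R\,\varphi_2(d/r)$, while
$$r\int_A^{d/r}\varphi(-a)\,da\ge2\kappa\cdot\tfrac8{27}A\,\varphi_2(d/r)\ge\tfrac{32}{27}R\,\varphi_2(d/r).$$
In both cases, (2) yields
$$\Lambda[\varphi(-a)]\ge r\int_0^A\varphi(-a)\,da=r\int_0^\alpha\frac{v\,dv}{(1+v^2\eta^2)^2}=\frac r2\chi(\alpha^2)\ge\frac12\chi(r\alpha^2).$$
Since $r\alpha^2=\beta^2$, this proves (10). ∎

## 4 Saddle-Point Arguments

We first choose $B-1$ saddles, and then build a path through each of them.

**Lemma 5.** *There are reals $\tau_1<\dots<\tau_{B-1}$ and points $\xi_k=x_k+ih(x_k)$ in the interior of $D$ with the following properties. Put*
$$F_k(z)=L(z)-\tau_kz,\qquad\delta_k=\tau_k-L'(R),\qquad H_k=\max_{[x_k,R]}h.$$

* *(a) $\xi_k$ is the only zero of $F_k'$ in the interior of $D$, and $\operatorname{Re}F_k''(\xi_k)<0$.*
* *(b) $\operatorname{Im}F_k(\xi_k)=-(k+\frac12)\pi$.*
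* *(c) $\delta_k>0$ and $\delta_kH_k\ge3\pi/2$.*

*Proof.* For $0<x\le R$, define
$$\xi(x)=x+ih(x),\qquad\tau(x)=L'(\xi(x)),\qquad c(x)=\tau(x)h(x)-\operatorname{Im}L(\xi(x)).$$
By Lemma 3, $\xi$ avoids the poles. By (4), $\tau$ is real. Both $\tau$ and $c$ are continuous.

We claim that $\tau$ is strictly decreasing. Where $h>0$, the implicit function theorem shows that $h$ is smooth, and
$$\operatorname{Re}L''(\xi)=\partial_y\operatorname{Im}L'(\xi)=-h\,\partial_yQ(\xi)<0.$$
From $\tau'=L''(\xi)(1+ih')$ we get $1=\tau'\operatorname{Re}(1/L''(\xi))$, so $\tau'<0$.

Where $h(x)=0$, we have $Q(x)\ge0$. If $Q(x)>0$, then $h$ vanishes nearby and $\tau'=-Q<0$. The function $Q(x)=-L''(x)$ is meromorphic and is positive near $0$, so it has finitely many zeros in $(0,R]$. Thus $\tau'<0$ outside a finite set, which proves the claim.

Outside the same finite set, $c'=h\tau'\le0$. Also $c=B\pi$ near $0$, and $c(R)=0$. We may therefore choose $x_1>\dots>x_{B-1}$ with $c(x_k)=(k+\frac12)\pi$, and set $\tau_k=\tau(x_k)$. This gives (b). Since $c$ is a multiple of $\pi$ wherever $h=0$, we have $h(x_k)>0$.

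Any interior zero of $F_k'$ has $Q=0$, so it equals $\xi(x)$ for some $x$ with $\tau(x)=\tau_k$. This gives (a). Finally, $\delta_k=\tau(x_k)-\tau(R)>0$, and
$$\frac{3\pi}2\le c(x_k)=\int_{x_k}^Rh\cdot(-\tau')\,dx\le H_k\delta_k.\qquad∎$$

Now fix $k\in\{1,\dots,B-1\}$ and drop it from $F_k,\xi_k,\delta_k,H_k$. Put
$$\Psi=e^F,\qquad V=-F'=V_1+iV_2,$$
with $V_1,V_2$ real. By (4), $V_2=yQ$. Since $V(R)=\delta$, Lemmas 2 and 4 give
$$V_1\ge\delta\quad\text{and}\quad V_2>0\qquad\text{on }T\setminus\{R\}.\tag{11}$$
The differential of $\log|\Psi|$ is $-V_1\,dx+V_2\,dy$. Hence $|\Psi|$ decreases as we move toward $R$ along the right half of $T$.

**Lemma 6.** *There is a rectifiable path from $0$ through $\xi$ to a non-real point $z_*=x_*+iy_*$ on the right half of $T$. Apart from its ends, it lies in the interior of $D$, and it satisfies the following.*

* *(a) $\operatorname{Im}F=-(k+\frac12)\pi$ along the path.*
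* *(b) Before $\xi$, we have $x<x_k$ and $|\Psi|$ increases. After $\xi$, we have $x>x_k$ and $|\Psi|$ decreases.*
* *(c) $x_*-x_k>H/\sqrt3$.*

*Proof.* Two curves of steepest descent leave the simple saddle $\xi$. Their tangent is not vertical, since $\operatorname{Re}F''(\xi)<0$. So one branch starts to the left and the other to the right. Parametrize each by $F(z(t))=F(\xi)-t$, so that $z'=1/V(z)$. Continue it while it remains in the interior of $D$. By Lemma 5(a), it meets no other saddle.

A branch cannot accumulate at a point of $(0,R]$. Indeed, $|\Psi|\to\infty$ at the poles, and $\operatorname{Im}F$ is a multiple of $\pi$ at the other real points. Therefore it either reaches a non-real point of $T$ in finite time, or it exists for all $t$.

In the latter case it tends to $0$, the only point of $D$ near which $\operatorname{Re}F$ is unbounded below. Near $0$, we have $\operatorname{Re}F=(d-1)\log|z|+O(1)$ and $|z'|=O(|z|)$. So $|z|$ decays exponentially, and the length is finite.

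We have $\partial_y\log|\Psi|=yQ$. By Lemma 3, $\xi$ minimizes $|\Psi|$ on the segment $D\cap\{x=x_k\}$. So neither branch returns to this segment.

By (11), the velocity $1/V$ points rightward and downward on $T\setminus\{R\}$. Where $x\le R/2$, this direction is strictly into $D$. Thus a branch can reach $T$ only where $x>R/2$.

If the left branch did so, it would arrive at a point with $R/2<x<x_k$. There $|\Psi|$ exceeds its value at the top of the segment $x=x_k$, and so exceeds $|\Psi(\xi)|$. This is impossible. Hence the left branch tends to $0$. The right branch cannot tend to $0$, so it reaches the right half of $T$ at a point $z_*$. Reversing the left branch and appending the right one gives (a) and (b).

The right branch starts at height $h(x_k)\le H$. At any of its points with $y>H$, Lemma 3 would give $y'=-yQ/|V|^2<0$. So $y_*\le H$.

Choose $\hat x\ge x_k$ with $h(\hat x)=H$. Then $Q(\hat x+iH)=0$, so $\hat x+iH\notin C$ by Lemma 2. That is,
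$$(\hat x-R/2)^2+H^2+\frac{RH}{\sqrt3}<\frac{R^2}4=(x_*-R/2)^2+y_*^2.$$
Thus $(x_*-R/2)^2-(\hat x-R/2)^2>RH/\sqrt3$. Dividing by $(x_*-R/2)+|\hat x-R/2|$, which lies in $(0,R]$, gives
$$x_*-x_k\ge(x_*-R/2)-|\hat x-R/2|>H/\sqrt3.\qquad∎$$

**Proof of Theorem 1.** Let $J_1$ be the integral of $\Psi$ along the path of Lemma 6. Let $J_2$ be its integral along $T$ from $z_*$ to $R$. Put $\nu=e^{i(k+1/2)\pi}=(-1)^ki$, so that $\nu\Psi=|\Psi|$ on the first path.

Integrating by parts along that path,
$$\operatorname{Re}(\nu J_1)=\int|\Psi|\,dx=(x_*-x_k)|\Psi(z_*)|-\int(x-x_k)\,d|\Psi|.$$
The last integral is nonpositive by Lemma 6(b). Lemmas 6(c) and 5(c) then give
$$\operatorname{Re}(\nu J_1)\ge\frac{\sqrt3\,\pi}2\cdot\frac{|\Psi(z_*)|}\delta.\tag{12}$$

On the second path, we use $\Psi'=-V\Psi$ to write
$$J_2=\frac{\Psi(z_*)}{V(z_*)}-\frac{\Psi(R)}{V(R)}+\int\Psi\,d(1/V).$$
Multiply by $\nu$ and take real parts. The first term contributes $|\Psi(z_*)|\operatorname{Re}(1/V(z_*))$, which is positive by (11). The second contributes nothing, since $\Psi(R)$ and $V(R)$ are real.

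For the third term, we have $|\Psi|\le|\Psi(z_*)|$ on this arc. By Lemma 4 and (11), $V_1$ and $V_2$ are nonnegative and monotone in the same direction. Putting $s=V_1+V_2\ge\delta$, we get $|dV|\le|ds|$ and $|V|^2\ge s^2/2$. Therefore
$$\operatorname{Re}(\nu J_2)\ge-|\Psi(z_*)|\int_\delta^\infty\frac{2\,ds}{s^2}=-2\cdot\frac{|\Psi(z_*)|}\delta.\tag{13}$$

Since $\sqrt3\,\pi/2>2$, adding (12) and (13) gives
$$-(-1)^k\operatorname{Im}(J_1+J_2)=\operatorname{Re}\bigl(\nu(J_1+J_2)\bigr)>0.$$
By Lemma 1, $G(1-r!e^{\tau_k})$ has sign $(-1)^k$ for $k=1,\dots,B-1$. Also $G(1)=1$. So $G$ alternates in sign at the $B$ points
$$1>1-r!e^{\tau_1}>\dots>1-r!e^{\tau_{B-1}},$$
and it has at least $B-1$ distinct real zeros. Its degree is at most $B-1$ because $a_B=0$. ∎

## 5 Bounding the Load from Below

We now drop the hypothesis of Theorem 1 and keep only the notation of Sections 1 and 2.1. By the appendix, Property R implies that
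$$G(1+w)=\prod_{i=1}^B(1+p_iw)\qquad\text{for some }p_1,\dots,p_B\in[0,1].\tag{14}$$
Fix $r$, and consider a sequence of pairs $(N,B)$ with $B\to\infty$ and $N/B\to\lambda$. The cases $\lambda\ne r$ and $\lambda=r$ need different arguments.

**Lemma 7.** *If $0<|\sqrt\lambda-\sqrt r|<1$, then (14) cannot hold throughout the sequence.*

*Proof.* Suppose it does. Pass to a subsequence on which the empirical distribution of the $p_i$ converges to a probability measure $\rho$ on $[0,1]$.

Let $Z(x)=e^x+wx^r/r!$. The multinomial formula gives $G(1+w)=N!\,B^{-N}[x^N]Z(x)^B$. For $w>-1$, Fact 2 and Stirling's formula yield
$$\int\log(1+pw)\,d\rho(p)=\lambda\log\lambda-\lambda+\log Z(x)-\lambda\log x,$$
where $x=x(w)>0$ solves $xZ'(x)/Z(x)=\lambda$. This solution depends smoothly on $w$, and the right side is stationary in $x$. Differentiating in $w$ therefore gives
$$s(w):=\int\frac{d\rho(p)}{1+pw}=1-\frac{wx^r/r!}{Z(x)}=\frac{e^x}{Z(x)}.$$
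The equation for $x$ now reads $xs+r(1-s)=\lambda$. Hence
$$x=r+\frac{\lambda-r}{s(w)}\qquad\text{and}\qquad w=W(x):=\frac{r!\,e^x(x-\lambda)}{(\lambda-r)\,x^r}.\tag{15}$$

The function $s$ is analytic on $\Omega=\mathbb C\setminus(-\infty,-1]$. It has no zero there, since for fixed $w$ the values $1/(1+pw)$ lie in a sector of angle less than $\pi$. So the first formula in (15) extends $x(w)$ analytically to $\Omega$.

On the other hand,
$$W'(x)=\frac{r!\,e^x}{(\lambda-r)\,x^{r+1}}\bigl(x^2-(\lambda+r-1)x+r\lambda\bigr).$$
The quadratic factor has discriminant
$$\bigl((\sqrt\lambda-\sqrt r)^2-1\bigr)\bigl((\sqrt\lambda+\sqrt r)^2-1\bigr)<0.$$
Thus $W'\ne0$ on $(0,\infty)$. Also $W$ tends to infinities of opposite signs at $0$ and at $\infty$. So $W$ has a real-analytic inverse $\mathbb R\to(0,\infty)$, which agrees with $x(w)$ for $w>-1$.

This inverse extends analytically to a union of discs that are centered on $\mathbb R$ and cover it. By the identity theorem, it agrees with $x(w)$ on the parts of this union above and below the real axis. Hence $x(w)$ extends to an entire function that is positive on $\mathbb R$.

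The identity $(\lambda-r)wx^r=r!\,e^x(x-\lambda)$ persists on $\mathbb C$. Since $\lambda>0$, it shows that $x(w)\neq0$ and $W(x(w))=w$. So $x(w)$ is injective. An injective entire function is affine and nonconstant, so it cannot be positive on all of $\mathbb R$. This is a contradiction. ∎

**Lemma 8.** *If $\lambda=r$, then (14) fails for all sufficiently large $B$ in the sequence.*

*Proof.* Here $d=o(B)$, so $\theta:=d^2/(rB)$ is also $o(B)$. Let $f=\log\gamma$. Uniformly for $m\in[B-3,B]$, the Stirling expansions of $\psi'$ and $\psi''$ give
$$f''(m)=-\frac{d^2}{m^2(rm+d)}+\frac{r^2}{2(rm+d)^2}+O(B^{-3})=\frac{\frac12-\theta+o(1+\theta)}{B^2},$$
$$f'''(m)=\frac{d^2(3rm+2d)}{m^3(rm+d)^2}-\frac{r^3}{(rm+d)^3}+O(B^{-4})=\frac{3\theta-1+o(1+\theta)}{B^3}.$$
Put $\Delta_2=\log(a_2/a_1^2)$ and $\Delta_3=\log(a_3a_1^3/a_2^3)$. By (1) and $a_0=1$, these are the second and third differences of $k\mapsto f(B-k)$ at $0$. The mean value theorem gives
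$$B^2\Delta_2=\tfrac12-\theta+o(1+\theta),\qquad B^3\Delta_3=1-3\theta+o(1+\theta).$$

Suppose that (14) holds. By (1), the $k$th elementary symmetric function of the $p_i$ is $\binom Bka_k$. Let $u_i=p_i/a_1-1$. Then $u_i\ge-1$ and $\sum_iu_i=0$. Newton's identities give
$$\sum_iu_i^2=B(B-1)(1-e^{\Delta_2})=\theta-\tfrac12+o(1+\theta),$$
$$\sum_iu_i^3=\tfrac12B(B-1)(B-2)\bigl(e^{3\Delta_2+\Delta_3}-3e^{\Delta_2}+2\bigr)=\tfrac12(1-3\theta)+o(1+\theta).$$
In the last step, the bracket equals $\Delta_3+O(\Delta_2^2+\Delta_3^2)$. The error is $o((1+\theta)/B^3)$ because $\theta=o(B)$. It follows that
$$\sum_iu_i^2(4+3u_i)=-\tfrac12(1+\theta)+o(1+\theta).$$
The right side is negative for large $B$, but every term on the left is nonnegative. ∎

**Proof of Theorem 2.** If no $B_0$ exists, then Property R holds along a sequence with $B\to\infty$ and $N/B\to\lambda$, where $|\sqrt\lambda-\sqrt r|\le1-\epsilon$. This contradicts Lemma 7 or Lemma 8.

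Now let $r=1$ and $2\le N\le B$. Both $S=0$ and $S=N$ have positive probability. However, $S=N-1$ is impossible, because the remaining ball would also be alone. The support of a sum of independent indicators is an interval of integers, so Property R fails. ∎

## 6 Summary and Future Work

The singleton count is distributed as a sum of independent indicators when $N\ge4B+9$, and no constant smaller than $4$ works for large $B$.

Two questions remain. First, we have not determined the second-order term of the threshold, and we have not optimized the additive constant $9$. Second, for $r\ge2$, our theorems say nothing about loads at most $(\sqrt r-1)^2$. The quadratic in the proof of Lemma 7 has real zeros there, so that obstruction disappears. It would be interesting to know whether Property R holds in this range.

## Appendix: Chernoff Bounds and Property R

The following equivalences are known (see [5]). We include the short argument.

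**Claim 1.** *The following are equivalent: (i) Property R; (ii) $G$ has only real zeros; (iii) equation (14); (iv) $(I_1,\dots,I_B)$ is strongly Rayleigh.*

*Proof.* Under (i), $G$ is a product of real factors of degree at most one, which gives (ii).

Under (ii), the zeros have the form $-t_i$ with $t_i\ge0$, since $G$ has nonnegative coefficients. There are at most $B$ of them. Since $G(1)=1$, we have $G(1+w)=\prod_i(1+p_iw)$ with $p_i=1/(1+t_i)$. Padding with $p_i=0$ gives (iii).

The product in (iii) is the generating function of a sum of independent indicators with means $p_i$, which gives (i).

The polynomial $E[\prod_jz_j^{I_j}]$ is symmetric and has degree at most one in each variable. By the Grace–Walsh–Szegő coincidence theorem, its value at any points $z_1,\dots,z_B$ of the open upper half-plane equals $G(t)$ for some $t$ in that half-plane. Thus (ii) implies (iv). Setting all $z_j$ equal gives the converse. ∎

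**Proof of Corollary 1.** Theorem 1 and Claim 1 show that the indicators are strongly Rayleigh. Strongly Rayleigh measures are negatively associated [5, Section 4.2]. The displayed inequalities are the Chernoff and Bernstein bounds for a sum of independent indicators [4, Theorems 2 and 3]. They depend only on the distribution of the sum, so they hold for $S$. ∎
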